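# MINIMAX LIMITS OF AUXILIARY-FUNCTION SMOOTHING FOR SPIKY LOW-RANK COEFFICIENTS IN FUNCTION-ON-FUNCTION REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Luo and Qi (2023) fit spiky coefficient surfaces by differentiating smooth auxiliary functions, obtain the rate $n^{-1/2}$, and suggest trying other operators. We determine how much can be gained. The coefficient has fixed rank, with components in a known, bounded, symmetric convex class. The errors are independent of the predictor and have bounded variance. The risk is the in-sample error, maximized over predictors whose norm has a bounded $q$th moment. For $q>4$, the minimax risk is determined, up to constants, by the largest Euclidean balls in projections of the class. For $q=4$, this holds up to a factor $\log\log n$, which disappears under a doubling condition. For $q<4$, it fails. The best risk among fits based on sample cross-moments, which include the auxiliary-function fit for every operator, is determined instead by Kolmogorov widths. The ratio of the two risks is at most of order $n^{1/6}$. For $q\ge4$, a class of narrow peaks attains this order, with rates $n^{-1/2}$ and $n^{-2/3}$.

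*Key words and phrases:* Auxiliary function, function-on-function regression, Kolmogorov width, minimax risk, Mityagin number, spiky functional data.

## 1. Introduction

Consider the function-on-function (FOF) model
$$Y(t)=\mathfrak U(t)+\int_0^1X(s)\mathfrak B(s,t)\,ds+\varepsilon(t)=F(t)+\varepsilon(t).\tag{1.1}$$
When the curves are spectra or chromatograms, $\mathfrak B$ may be far from smooth. Luo and Qi (2023) therefore use the representation $\sum_{k\le K}D^{d_1}\phi_k(s)D^{d_2}\xi_k(t)$ and penalize the roughness of $\phi_k$ and $\xi_k$. Their Theorem 2 bounds both the in-sample error and the excess prediction error by a multiple of $n^{-1/2}$ plus a truncation term. Its only moment assumptions are $\mathrm E\|X\|^4<\infty$ and $\mathrm E\|\varepsilon\|^2<\infty$. They close by suggesting that other operators could replace differentiation.

We ask what the best operator can achieve under these moments, and how much more an arbitrary estimator can achieve. For coefficients of fixed rank and worst-case in-sample risk, we answer both questions for every bounded symmetric convex class of components. The only slack beyond constants is a $\log\log n$ factor for irregular classes at exactly four moments. No estimator improves on the best quadratic penalty by more than order $n^{1/6}$. On a class of peaks, an improvement of this order is possible over the method of Luo and Qi (2023), whatever operator it uses.

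Several lines of earlier work are close to ours. For scalar responses, Crambes, Kneip and Sarda (2009) and Cai and Yuan (2012) find optimal rates over Hilbert-norm balls. Ayme and Loureiro (2025) study optimal linear rules over ellipsoids. Donoho and Johnstone (1998) show that linear methods lose a power of $n$ on spatially inhomogeneous classes in white noise. Zhang (2013, 2027) compares minimax risks with Kolmogorov widths for sparse hulls and a given design, and we use his maximum-volume simplex argument.

For general classes, local entropy characterizes the minimax rate in the Gaussian sequence model (Neykov (2023)). Li and Neykov (2026) obtain such a characterization for regression with finite-variance errors. They take the design distribution as known and impose a Bernstein condition involving moments of all orders.

Here the design is unknown and may have only four moments, and the rates are expressed through the coefficient class alone. To our knowledge, the formula for the minimax risk, the four-moment threshold for its validity, and the sharp factor $n^{1/6}$ are new. The main tool is a multiplier inequality, Lemma 4.

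Section 2 gives the estimators and the general bounds. Section 3 identifies the largest gain, and Section 4 treats prediction. All proofs are in the Supplementary Material following Section 5.

## 2. FOF Regression over a Convex Class

Let $H=L_2[0,1]$, with norm $\|\cdot\|$, and let $|\cdot|$ be the Euclidean norm. Write $B$ for the integral operator in (1.1), so that $Y_i=F_i+\varepsilon_i$ with $F_i=\mathfrak U+BX_i$, for $1\le i\le n$. The operator $x\mapsto\langle x,\varphi\rangle\zeta$ is denoted by $\zeta\otimes\varphi$. Positive absolute constants $c$ and $C$ may change from line to line.

### 2.1. Coefficient classes and their widths

Let $\mathcal C$ be a nonempty closed convex subset of the unit ball of $H$, with $\mathcal C=-\mathcal C$. Define
$$\mathcal B_K=\{B:\ \operatorname{rank}B\le K,\ B^*u\in\mathcal C\text{ whenever }\|u\|\le1\}.$$
This set contains every surface $\sum_{k\le K}\varphi_k(s)\zeta_k(t)$ with $\varphi_k\in\mathcal C$ and $\sum_k\|\zeta_k\|\le1$.

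**Condition 1.** $B\in\mathcal B_K$ and $\|\mathfrak U\|\le1$.

**Condition 2.** The sequences $(X_i)$ and $(\varepsilon_i)$ are i.i.d. and independent of each other, with $\mathrm E\varepsilon=0$, $\mathrm E\|\varepsilon\|^2\le1$, and $\mathrm E\|X\|^q\le1$. Here $2\le q\le\infty$, and $q=\infty$ means $\|X\|\le1$.

The case $q=4$ is a uniform version of the moment assumptions of Luo and Qi (2023). With the loss in their (2.10), the minimax risk is
$$R_n=\inf_{\widehat F}\ \sup\ \mathrm E\,\frac1n\sum_{i=1}^n\|\widehat F_i-F_i\|^2,\tag{2.1}$$
where the supremum is over all models satisfying both conditions. Estimators may depend on $\mathcal C$, $K$, and $q$.

A linear map of norm at most one is called a contraction. For $k\ge1$, put
$$m_k=\sup\{r:\ T\mathcal C\supset\{y\in\mathbb R^k:|y|\le r\}\text{ for some contraction }T:H\to\mathbb R^k\},$$
$$w_k=\inf_{\dim V<k}\ \sup_{\varphi\in\mathcal C}\operatorname{dist}(\varphi,V).$$
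These are the Mityagin numbers and the Kolmogorov widths of $\mathcal C$ (see Pietsch (1974)). Both sequences are nonincreasing. The corresponding critical dimensions are
$$k_n=\min\{k:m_k\le k/\sqrt n\},\qquad \ell_n=\min\{k:w_k\le k/\sqrt n\}.$$

### 2.2. Estimation procedure

We use two fits, each defined on a subset $I$ of the observations.

The *quadratic fit* uses a finite-dimensional subspace $V$ and the projection $Q$ onto $V^\perp$. It minimizes
$$\sum_{i\in I}\|Y_i-\mu-BX_i\|^2+\lambda\|BQ\|_{\rm HS}^2\tag{2.2}$$
over $\mu\in H$ and all Hilbert–Schmidt operators $B$.

The *robust fit at level* $a\ge1$ is used when $\|X_i\|\le a$ on $I$. Let $\rho_a$ be the Huber loss, equal to $\|y\|^2/2$ for $\|y\|\le8a$ and to $8a\|y\|-32a^2$ otherwise. With bars denoting means over $I$, let $\widehat B$ minimize
$$\sum_{i\in I}\rho_a\{Y_i-B(X_i-\overline X)\}\tag{2.3}$$
over $\mathcal B_K$ to within $1/2$, and set $\widehat F_i=\overline Y+\widehat B(X_i-\overline X)$. Approximate minimizers are taken from a countable dense set, so they are measurable.

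For $4\le q<\infty$, our estimator groups the observations by the size of the predictor. Put $k=k_n$ and
$$b_l=k^{(2/3)^l/2},\qquad a_l=\sqrt k/b_l,\qquad L=\min\{l\ge1:a_l^{q-2}\ge k/4\}.\tag{2.4}$$
Let $I_1=\{i:\|X_i\|\le a_1\}$, and let $I_l=\{i:a_{l-1}<\|X_i\|\le a_l\}$ for $2\le l\le L$. On $I_l$, use the robust fit at level $a_l$. On the remaining observations, use the quadratic fit with $V$ and $\lambda$ as specified in Section S1.4. For $q=\infty$, use the estimator for $q=5$.

### 2.3. Risk bounds

**Theorem 1.** *Suppose Conditions 1 and 2 hold.*

*(a) For all $q\ge2$, $R_n\ge ck_n/n$. This remains true when the models are restricted to bounded predictors and Gaussian errors.*

*(b) For $q\ge4$, the grouped estimator has risk at most $CK\Lambda k_n/n$, where $\Lambda=\log\log(n+15)$. If $q>4$, then $\Lambda$ can be replaced by a constant depending only on $q$. If $m_j\le D_0m_{2j}$ for all $j$ and some $D_0\ge1$, then it can be replaced by a constant depending only on $D_0$.*

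To cover all auxiliary operators at once, call an estimator a *moment fit* if it is a function of
$$X_1,\dots,X_n,\qquad\sum_iY_i,\qquad\sum_iY_i\otimes X_i.\tag{2.5}$$
For given tuning parameters, the estimator of Luo and Qi (2023) is a moment fit. Indeed, if $\widehat C(s,t)$ is the sample cross-covariance, the kernel $\widehat{\mathbf B}$ in their (2.4) equals $\int\widehat C(s,t)\widehat C(s',t)\,dt$. Their second step, up to an additive constant in its objective, also involves the responses only through (2.5) above. Neither fact depends on the operators or penalties used.

Let $R_n^{(G)}$ be (2.1) with the infimum restricted to estimators that select one of $G$ moment fits. The selection rule may use all the data. This covers cross-validation over $G$ combinations of operators, penalties, and numbers of components.

**Theorem 2.** *Under Conditions 1 and 2, for all $q\ge2$ and $G\ge1$,*
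$$\frac{c\,\ell_n}{n\sqrt{\log(2G)}}\le R_n^{(G)}\le\frac{5K\ell_n}{n}.$$
*The upper bound is achieved by a single quadratic fit (2.2).*

The lower bound applies to the two-step algorithm of Luo and Qi (2023), whereas the upper bound is proved for (2.2). The lower bound uses errors with rare large values. However, the risk of a fit that is linear in the responses depends on the errors only through their covariance. Thus, for penalized least squares with a quadratic penalty chosen without the responses, the bound $c\ell_n/n$ also holds with Gaussian errors.

## 3. The Largest Gain for Spiky Coefficients

Let $\mathcal P$ be the closed convex hull of the peaks $\pm|J|^{-1/2}\mathbf 1_J$, where $J$ ranges over subintervals of $[0,1]$ of positive length $|J|$. These peaks have unit norm and arbitrary positions and widths. Thus, $\mathcal P$ falls under the case $d_1=2$ of Luo and Qi (2023).

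**Theorem 3.** *Suppose Conditions 1 and 2 hold.*

*(a) For every $\mathcal C$ and $q\ge2$, $R_n^{(1)}\le CKn^{1/6}R_n$.*

*(b) For $\mathcal C=\mathcal P$ and $q\ge4$,*
$$cn^{-2/3}\le R_n\le CKn^{-2/3},\qquad R_n^{(G)}\ge c\{n\log(2G)\}^{-1/2}.$$

*(c) For $\mathcal C=\mathcal P$ and $2\le q<4$, $R_n\ge cn^{-q/(q+2)}$.*

By (b), the exponent $1/6$ is sharp. Moreover, for fixed $K$, selection among moment fits cannot reach the optimal rate on $\mathcal P$ unless $\log G$ is at least of order $n^{1/3}$. Because $q/(q+2)<2/3$ when $q<4$, part (c) shows that Theorem 1(b) fails with fewer than four moments.

For comparison, let $\mathcal C$ be a Sobolev ellipsoid of order $r$. Both $m_k$ and $w_k$ equal its $k$th semiaxis, which is of order $k^{-r}$. The smoothness condition of Luo and Qi (2023) corresponds to $r=2-d_1$. Table 1 collects the rates. The Sobolev exponents are the boundary case of the known scalar-response rates of Crambes, Kneip and Sarda (2009).

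Table 1. Orders of the in-sample risk, for fixed $K$ and $G$ and for $q\ge4$.

| Class | Best moment fits | All estimators |
|---|---|---|
| Sobolev, order 2 ($d_1=0$) | $n^{-5/6}$ | $n^{-5/6}$ |
| Sobolev, order 1 ($d_1=1$) | $n^{-3/4}$ | $n^{-3/4}$ |
| $L_2$ ball ($d_1=2$) | $n^{-1/2}$ | $n^{-1/2}$ |
| Peaks $\mathcal P$ | $n^{-1/2}$ | $n^{-2/3}$ |

## 4. Prediction of a New Curve

For an estimated map $\widehat F:H\to H$, the prediction risk is $\mathrm E\|\widehat F(X_{\rm new})-\mathfrak U-BX_{\rm new}\|^2$, where $X_{\rm new}$ is an independent copy of $X$.

**Theorem 4.** *Suppose Conditions 1 and 2 hold.*

*(a) If $q<\infty$ and $n\ge2$, the minimax prediction risk is at least $m_1^2n^{-1+2/q}/4$.*

*(b) If $q=\infty$, the bounds on $R_n$ and $R_n^{(G)}$ in Theorems 1, 2, 3(a), and 3(b) also hold for the prediction risk, with $\Lambda=1$ and other absolute constants.*

The two error bounds of Luo and Qi (2023) therefore behave differently. With four moments, their prediction rate $n^{-1/2}$ cannot be improved uniformly on any nonzero class, however smooth. Their in-sample rate can be improved, as Table 1 shows.

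## 5. Conclusion

For coefficients of fixed rank under Conditions 1 and 2, a suitable quadratic penalty is rate optimal among moment fits. An arbitrary estimator can gain at most a further factor of order $n^{1/6}$, and with four moments it gains this much on narrow peaks.

These results have several limitations. They are worst-case statements: the least favorable models vary with $n$, and no lower bound is imposed on the signal eigenvalues. Our estimators need to know $\mathcal C$, and we make no computational claim for the rank-constrained problem (2.3). Finally, we do not know whether the $\log\log n$ factor is needed when $q=4$ and the doubling condition fails.

## Supplementary Material

Throughout, $g$ is a standard Gaussian vector, $\sigma$ is a vector of independent random signs, and $\zeta\in H$ is a fixed unit vector. We use four published results.

**(F1)** (Gordon (1985).) Let $S\subset\mathbb R^N$ be compact, with $|h|\le\rho$ on $S$. Put $\omega=\mathrm E\max_{h\in S}\langle g,h\rangle$, and let $\Gamma$ be a $k\times N$ standard Gaussian matrix. Then
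$$\mathrm E\min_{|u|=1}\max_{h\in S}\langle u,\Gamma h\rangle\ge\omega-\rho\sqrt k,\qquad \mathrm E\max_{h\in S}|\Gamma h|\le\omega+\rho\sqrt k.$$

**(F2)** (The contraction principle; Meir and Zhang (2003).) If $f_i$ is $L_i$-Lipschitz, $S\subset\mathbb R^N$ is bounded, and $b$ is bounded on $S$, then
$$\mathrm E\sup_{h\in S}\Big\{b(h)+\sum_i\sigma_if_i(h_i)\Big\}\le\mathrm E\sup_{h\in S}\Big\{b(h)+\sum_i\sigma_iL_ih_i\Big\}.$$

**(F3)** (Grothendieck's theorem with Pietsch domination; Diestel, Jarchow and Tonge (1995), Chapters 1 and 2.) For any $v_1,\dots,v_N\in H$, there is a random vector $\alpha\in\{-1,1\}^N$ such that $\|\sum_ih_iv_i\|\le C\,\mathrm E\big|\sum_i\alpha_i\|v_i\|h_i\big|$ for all $h\in\mathbb R^N$.

**(F4)** (Šidák (1967).) Centered jointly Gaussian variables satisfy $P(|Z_j|\le z\text{ for all }j)\ge\prod_jP(|Z_j|\le z)$.

### S1.1. Bounds on the widths

Inequalities of the following type are known in convex geometry (González Merino (2013)). Part (a) is the maximum-volume argument used by Zhang (2013).

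**Lemma 1.** *(a) If $0<\delta<w_k$, there are $\varphi_1,\dots,\varphi_k\in\mathcal C$ and $x_1,\dots,x_k$ in the unit ball with $\langle x_i,\varphi_j\rangle=\delta\mathbf 1_{\{i=j\}}$.*

*(b) $m_k\le w_k$ and $w_{2k}\le2\sqrt k\,m_k$.*

*(c) $k_n\le\ell_n\le\min\{3k_n^{3/2},2\sqrt n\}$.*

*Proof.* (a) Choose $\varphi_1,\dots,\varphi_k\in\mathcal C$ spanning a parallelepiped whose volume is at least $\delta/w_k$ times the supremum of such volumes. This supremum is positive because $w_k>0$. Let $V_j$ be the span of the vectors other than $\varphi_j$. Replacing $\varphi_j$ by $\varphi$ multiplies the volume by $\operatorname{dist}(\varphi,V_j)/\operatorname{dist}(\varphi_j,V_j)$. The numerator has supremum at least $w_k$, so $\operatorname{dist}(\varphi_j,V_j)\ge\delta$. If $r_j$ is the component of $\varphi_j$ orthogonal to $V_j$, take $x_j=\delta r_j/\|r_j\|^2$.

(b) Suppose $T\mathcal C$ contains the ball of radius $r$ in $\mathbb R^k$, and $\dim V<k$. Some $\varphi\in\mathcal C$ has $|T\varphi|=r$ and $T\varphi\perp TV$. Then $\operatorname{dist}(\varphi,V)\ge r$, which proves the first inequality.

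For the second, apply (a) with $2k$ vectors and put $T\varphi=(\langle x_j,\varphi\rangle)_{j\le2k}$. The set $T\mathcal C$ contains the $\ell_1$ ball of radius $\delta$, and hence the Euclidean ball of radius $\delta/\sqrt{2k}$. Because $\|T\|_{\rm HS}^2\le2k$, the $k$ smallest of its $2k$ singular values are at most $\sqrt2$. Project onto their left singular vectors and divide by $\sqrt2$. This gives $m_k\ge\delta/(2\sqrt k)$.

(c) By (b), $k_n\le\ell_n$. For $j=\lceil2k_n^{3/2}\rceil$, we have $w_j\le w_{2k_n}\le j/\sqrt n$. Finally, $w_k\le1$ gives $\ell_n\le\lceil\sqrt n\rceil$. ∎

**Lemma 2.** *For $\mathcal C=\mathcal P$, $w_k=1$ and $k^{-1/2}\le m_k\le90k^{-1/2}$.*

*Proof.* Peaks on disjoint intervals form an infinite orthonormal sequence. This gives $w_k=1$ and $m_k\ge k^{-1/2}$.

The peak on $J$ has at most two nonzero Haar coefficients at level $j$. Each is at most $\min\{(2^j|J|)^{1/2},(2^j|J|)^{-1/2}\}$ in absolute value. Summing over levels and adding the constant term shows that the Haar coefficients of every $\varphi\in\mathcal P$ have $\ell_1$ norm at most 15.

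Let $T:H\to\mathbb R^k$ be a contraction, and let $t_j$ be the images of the Haar functions. Then $|t_j|\le1$ and $\sum_j|t_j|^2\le k$. By (F4) and Chebyshev's inequality,
$$P\Big(\sup_j|\langle t_j,g\rangle|\le3\Big)\ge\prod_j(1-|t_j|^2/9)\ge e^{-2k/9}.$$
Chernoff's bound gives $P(|g|^2\le k/4)\le(e^{3/4}/4)^{k/2}<e^{-2k/9}$. Hence, some unit vector $u$ has $\sup_j|\langle t_j,u\rangle|\le6/\sqrt k$. It follows that $\langle u,T\varphi\rangle\le90/\sqrt k$ on $\mathcal P$. ∎

### S1.2. Two complexity bounds

For $x_1,\dots,x_N\in H$, let $A\varphi=(\langle x_i,\varphi\rangle)_{i\le N}$, so that $\|A\|_{\rm HS}^2=\sum_i\|x_i\|^2$. We work with the offset complexity of Liang, Rakhlin and Sridharan (2015),
$$\Phi_A(y)=\sup_{h\in A\mathcal C}\{2\langle y,h\rangle-|h|^2\}.$$
This function is convex and nonnegative. Because $\mathcal C/t\subset\mathcal C$,
$$\Phi_A(ty)\le t^2\Phi_A(y)\quad\text{for }t\ge1.\tag{S1}$$

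The next proof uses the Dvoretzky–Milman principle that a set of large Gaussian width has a random image containing a large ball.

**Lemma 3.** *For every $k\ge1$, $\mathrm E\Phi_A(\sigma)\le27(k+m_k\|A\|_{\rm HS})$.*

*Proof.* Put $\rho^2=k+m_k\|A\|_{\rm HS}$. Let $\Pi$ project onto the leading $\min(k,N)$ left singular vectors of $A$, and let $A'=(I-\Pi)A$. Then
$$\|A'\|_{\rm op}\le\|A\|_{\rm HS}/\sqrt k,\qquad\Phi_A(g)\le|\Pi g|^2+\Phi_{A'}(g).$$
Let $S=\{h\in A'\mathcal C:|h|\le\rho\}$ and $Z=\max_{h\in S}\langle g,h\rangle$.

The symmetric convex set $\Gamma S$ has inradius $\min_{|u|=1}\max_{h\in S}\langle u,\Gamma h\rangle$. Since $\Gamma S\subset\Gamma A'\mathcal C$, this inradius is at most $m_k\|\Gamma A'\|_{\rm op}$. The second part of (F1), applied to the image of the unit ball under $A'$, gives
$$\mathrm E\|\Gamma A'\|_{\rm op}\le\|A'\|_{\rm HS}+\sqrt k\|A'\|_{\rm op}\le2\|A\|_{\rm HS}.$$
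The first part of (F1) now gives $\mathrm EZ\le\rho\sqrt k+2m_k\|A\|_{\rm HS}\le3\rho^2$. Also, $\operatorname{Var}Z\le\rho^2$ by the Gaussian Poincaré inequality.

If $h\in A'\mathcal C$ and $|h|>\rho$, convexity gives $\langle g,h\rangle\le Z|h|/\rho$. Thus, $\Phi_{A'}(g)\le2Z+Z^2/\rho^2$, and
$$\mathrm E\Phi_A(g)\le k+6\rho^2+9\rho^2+1\le17\rho^2.$$
Finally, Jensen's inequality and (S1) give $\mathrm E\Phi_A(\sigma)\le(\pi/2)\mathrm E\Phi_A(g)$. ∎

**Lemma 4.** *Suppose $\|x_i\|\le a$ for all $i$. Let $\eta_1,\dots,\eta_N$ be independent and symmetric, with $|\eta_i|\le a$ and $\mathrm E\eta_i^2\le1$. For all $j\ge1$ and $\lambda>0$,*
$$\mathrm E\Phi_A(\eta)\le C\{\lambda+j+m_j(1+a^4/\lambda)^{1/2}\|A\|_{\rm HS}\}.\tag{S2}$$

*Proof.* We combine a replace-one stability argument, in the manner of Bousquet and Elisseeff (2002), with Maurey's device of averaging independent copies.

*Step 1: a regularized maximizer.* Let $\varphi(y)$ be the unique maximizer of $2\langle y,A\varphi\rangle-|A\varphi|^2-\lambda\|\varphi\|^2$ over $\mathcal C$, and put $h(y)=A\varphi(y)$. Both maps are odd. Adding the optimality conditions at $y$ and $y'$ gives
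$$|h(y)-h(y')|^2+\lambda\|\varphi(y)-\varphi(y')\|^2\le\langle y-y',h(y)-h(y')\rangle.\tag{S3}$$
Write $h=h(\eta)$ and $R=\mathrm E\langle\eta,h\rangle$. Then $\mathrm Eh=0$ and $\mathrm E\Phi_A(\eta)\le\lambda+2R$. Taking $y'=0$ in (S3) gives $\mathrm E|h|^2\le R$.

*Step 2: stability.* Replace $\eta_i$ by an independent copy $\eta_i'$, and call the resulting vector $h'$. By (S3) and $\|x_i\|\le a$,
$$\lambda\,\mathrm E(h_i-h_i')^2\le a^2\,\mathrm E(\eta_i-\eta_i')(h_i-h_i')=2a^2\,\mathrm E\eta_ih_i.$$
Because $h'$ is independent of $\eta_i$ and has the law of $h$,
$$\mathrm E\eta_i^2h_i^2\le2\mathrm Eh_i^2+2a^2\mathrm E(h_i-h_i')^2.$$
Summing over $i$ and setting $r=\lceil4+8a^4/\lambda\rceil$, we obtain
$$\mathrm E\sum_i\eta_i^2h_i^2\le(2+4a^4/\lambda)R\le rR/2.$$

*Step 3: averaging.* Take independent copies $\eta^1,\dots,\eta^r$ of $\eta$. Let $\bar\varphi=r^{-1}\sum_\nu\varphi(\eta^\nu)\in\mathcal C$ and $\bar h=A\bar\varphi$. Each cross term in the next two expansions contains an independent centered factor. Therefore,
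$$\mathrm E\sum_{\nu,i}\eta_i^\nu\bar h_i=R,\qquad \mathrm E\sum_{\nu,i}(\eta_i^\nu)^2\bar h_i^2\le\frac1r\Big\{\frac{rR}2+(r-1)R\Big\}\le\frac{3R}2.$$
Write $\eta_i^\nu=\sigma_i^\nu|\eta_i^\nu|$, and let $\widetilde A$ be the design with the $rN$ rows $|\eta_i^\nu|x_i$. Evaluating the objective of $\Phi_{\widetilde A}(\sigma)$ at $\bar\varphi$ gives $\mathrm E\Phi_{\widetilde A}(\sigma)\ge2R-3R/2$. On the other hand, Lemma 3 applies conditionally on the magnitudes $|\eta_i^\nu|$. Hence,
$$R/2\le27(j+m_j\mathrm E\|\widetilde A\|_{\rm HS})\le27(j+m_j\sqrt r\,\|A\|_{\rm HS}).\qquad∎$$

### S1.3. Risks of the two fits

In this subsection, we condition on $X_i=x_i$, and $A$ is the design on $I$.

**Lemma 5.** *If $\dim V<k$ and $\sup_{\varphi\in\mathcal C}\operatorname{dist}(\varphi,V)\le w$, the quadratic fit satisfies*
$$\mathrm E\sum_{i\in I}\|\widehat F_i-F_i\|^2\le k+\|A\|_{\rm HS}^2/\lambda+\lambda Kw^2.$$

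*Proof.* Let $\Pi$ project onto the span of $AV$ and the constant vector, and let $\Pi^\perp$ be the complementary projection. The smoother matrix is $\Pi+W(W+\lambda)^{-1}$, where $W=\Pi^\perp AQA^*\Pi^\perp$. Its eigenvalues lie in $[0,1]$, so the variance term is at most its trace. This trace is at most $k+\|A\|_{\rm HS}^2/\lambda$.

For noiseless responses, compare (2.2) at its minimizer and at the truth. This bounds the squared bias by $\lambda\|BQ\|_{\rm HS}^2\le\lambda Kw^2$. ∎

**Lemma 6.** *For the robust fit at level $a$, and for all $j\ge1$ and $\lambda>0$, $\mathrm E\sum_{i\in I}\|\widehat F_i-F_i\|^2$ is at most $CK$ times the right side of (S2).*

*Proof.* Put $z_i=x_i-\bar x$, $\Delta=\widehat B-B$, and $S=\sum_i\|\Delta z_i\|^2$. The total loss is $|I|\,\|\bar\varepsilon\|^2+S$, and the first term has mean at most one.

The residuals $e_i=Y_i-Bz_i=\mathfrak U+B\bar x+\varepsilon_i$ are i.i.d. Put $\psi_i=\nabla\rho_a(e_i)$, noting that $\nabla\rho_a$ is 1-Lipschitz and bounded by $8a$. Let $\chi_i=\mathbf 1\{\|\varepsilon_i\|>2a\}$ and $p=\mathrm E\chi_i\le1/(4a^2)$.

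We have $\|\Delta z_i\|\le4a$, and $\|e_i\|\le4a$ when $\chi_i=0$. In that case, $e_i$ and $e_i-\Delta z_i$ both lie in the quadratic region of $\rho_a$. Using convexity for the other terms, the definition of $\widehat B$ gives
$$\sum_i(1-\chi_i)\|\Delta z_i\|^2\le1+2\sum_i\langle\psi_i-\mathrm E\psi_i,\Delta z_i\rangle.$$
The centering of $\psi_i$ is allowed because $\sum_iz_i=0$.

Let $A_0$ be the design with rows $z_i$. Expand $\Delta z_i$ in an orthonormal basis of the range of $\Delta$, which has at most $2K$ elements. Each coordinate has the form $2h_i$, with $h\in A_0\mathcal C$. Since $p\le1/4$, it follows that $S/4\le1+2K(Z_1+Z_2)$, where
$$Z_1=\sup_{h\in A_0\mathcal C}\Big\{4\Big\|\sum_ih_i(\psi_i-\mathrm E\psi_i)\Big\|-|h|^2\Big\},\qquad Z_2=\sup_{h\in A_0\mathcal C}\Big\{4\sum_i(\chi_i-p)h_i^2-|h|^2\Big\}.$$

Symmetrize both suprema with independent copies $\psi_i'$ and $\chi_i'$. For $Z_1$, apply (F3) conditionally to $v_i=\psi_i-\psi_i'$. The signs $\alpha_i$ are absorbed by $\sigma_i$, and the symmetry of $\mathcal C$ removes the absolute value. Thus,
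$$\mathrm EZ_1\le\mathrm E\Phi_{A_0}(C\eta),\qquad\eta_i=\sigma_i\|\psi_i-\psi_i'\|/8.$$
For $Z_2$, we have $|h_i|\le2a$, so (F2) gives
$$\mathrm EZ_2\le\mathrm E\Phi_{A_0}(8\widetilde\eta),\qquad\widetilde\eta_i=a\sigma_i|\chi_i-\chi_i'|.$$
Both sets of multipliers are bounded by $2a$ and have variance at most one. Also, $\|z_i\|\le2a$ and $\|A_0\|_{\rm HS}\le\|A\|_{\rm HS}$. Now apply (S1), and then Lemma 4 with $2a$ in place of $a$. ∎

### S1.4. Proof of Theorem 1

(a) If $k_n=1$, take $X=0$, $\mathfrak U=\pm n^{-1/2}\zeta$, and $\varepsilon_i=g_i\zeta$. The two-point bound gives $R_n\ge c/n$.

Otherwise, put $k=k_n-1$, so that $m_k>k/\sqrt n$ and $k<\sqrt n$. For some contraction $T$, every $\theta\in\{\pm\sqrt{k/n}\}^k$ equals $T\varphi_\theta$ for some $\varphi_\theta\in\mathcal C$. Let $x_1,\dots,x_k$ be the rows of $T$, and let $J_i$ be uniform on $\{1,\dots,k\}$. Take $X_i=\sigma_ix_{J_i}$, $\mathfrak U=0$, $B=\zeta\otimes\varphi_\theta$, and $\varepsilon_i=g_i\zeta$. Then $Y_i=(\sigma_i\theta_{J_i}+g_i)\zeta$.

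Give $\theta$ the uniform prior, and let $N_j=\#\{i:J_i=j\}$. By the Paley–Zygmund and Markov inequalities,
$$P\{n/(4k)\le N_j\le8n/k\}\ge9/32-1/8>0.$$
Given such a design, the two values of $\theta_j$ produce Gaussian laws at most $2\sqrt8$ standard deviations apart. Hence, every estimator of $\theta_j$ has conditional Bayes risk at least $ck/n$. Each $j$ therefore contributes at least $c$ to the expected total loss, and $R_n\ge ck/n$.

(b) We may assume $q<\infty$. Put $k=k_n$.

*The observations with $\|X_i\|>a_L$.* On this group, $\mathrm E\|A\|_{\rm HS}^2\le na_L^{2-q}\le4n/k$. By Lemma 1(b), there is a subspace $V$ with $\dim V<2k$ that approximates $\mathcal C$ to within $w=3k^{3/2}/\sqrt n$. With $\lambda=n/k^2$, Lemma 5 bounds the expected total loss on this group by $15Kk$.

*The groups $I_l$.* Here $\mathrm E\|A\|_{\rm HS}^2\le n/a_{l-1}^2$, where $a_0=1$. Apply Lemma 6 with $\lambda=kb_l^{-1/2}$. Since $b_{l-1}^2=b_l^3$,
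$$\pi_l:=(1+a_l^4/\lambda)/a_{l-1}^2=a_{l-1}^{-2}+b_l^{-1/2}\le2.$$
By Jensen's inequality, the expected total loss on $I_l$ is at most
$$CK\{kb_l^{-1/2}+j+m_j\sqrt{n\pi_l}\},\quad\text{for every }j\ge1.\tag{S4}$$
For $j=k$, this is at most $CKk$. Hence, the risk is at most $CKLk/n$.

If $b_l\le2$, then $a_l^{q-2}\ge a_l^2\ge k/4$. Thus, $b_l>2$ for $1\le l<L$, and $L\le C\log\log(k+15)$. If $q>4$, then $a_l^{q-2}\ge k$ once $(2/3)^l\le(q-4)/(q-2)$, so $L$ is bounded in terms of $q$. This proves the first two claims.

*The doubling case.* Put $\beta=\log_2D_0$ and $\gamma=1/(4+4\beta)$. Then $m_j\le D_0(k/j)^\beta m_k$ for $j\le k$. For $l\ge2$, we have $a_{l-1}^{-2}\le a_1^{-2}=b_1^{-1}$, and hence $\pi_l\le2b_l^{-1/2}$. With $j=\lceil kb_l^{-\gamma}\rceil$, (S4) is at most $CKD_0(1+kb_l^{-\gamma})$. Finally,
$$\sum_{l=1}^Lb_l^{-\gamma}\le1+\sum_{i\ge0}2^{-\gamma(3/2)^i},\qquad L\le Ck.$$
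Summing over the groups proves the last claim. ∎

### S1.5. Proof of Theorem 2

For the upper bound, apply Lemma 5 to all observations, with $k=\ell_n$, $w=2\ell_n/\sqrt n$, and $\lambda=\sqrt n/w$.

For the lower bound, we construct a model in which the statistics (2.5) cannot distinguish a spike in the signal from one large error. Let $s=C_0\log(2G)$, where $C_0$ is a large absolute constant, and let $k=\lfloor(\ell_n-1)/\sqrt s\rfloor$.

If $k<2s$, then $\ell_n\le4s^{3/2}$. Lemma 1(c) gives $k_n\ge c\ell_n/\sqrt s$, and Theorem 1(a) completes the proof. Assume therefore that $k\ge2s$. We have $w_k>\delta:=k\sqrt{s/n}$, which implies $k^2s<n$.

*The model.* Take $(\varphi_j,x_j)_{j\le k}$ from Lemma 1(a). Let $J_i$ be uniform on $\{1,\dots,k\}$, and let $X_i=(x_{J_i}-\bar x)/2$. Call $\theta\in\mathbb R^k$ admissible if $\sum_j|\theta_j|\le\delta/2$. For admissible $\theta$, the choices
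$$B=\zeta\otimes\sum_j(2\theta_j/\delta)\varphi_j,\qquad\mathfrak U=\bar\theta\zeta$$
satisfy Condition 1. With $\varepsilon_i=e_i\zeta$, they give $Y_i=(\theta_{J_i}+e_i)\zeta$. We use this last formula to define the data for all $\theta$.

Put $\tau=\delta/(20s)$ and $M=n\tau/k=\sqrt{n/s}/20$. Independently, let each $\theta_j$ be uniform on $[-\tau,\tau]$ with probability $s/k$, and zero otherwise. Let each $e_i$ be uniform on $[-M,M]$ with probability $s/n$, and zero otherwise. Then Condition 2 holds.

By Markov's inequality, $\theta$ is admissible with probability at least $0.9$. By Chebyshev's inequality, all group sizes $N_j$ lie in $[n/(2k),2n/k]$ with probability at least $1-4k^2/n\ge0.9$. Condition on such labels $(J_i)$.

*Ambiguous groups.* A moment fit is a function of the sums
$$T_j=N_j\theta_j+\sum_{i:J_i=j}e_i,$$
and the pairs $(\theta_j,T_j)$ are independent. Consider the following two events for group $j$:

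- $\theta_j\ne0$, and all errors in the group vanish;
- $\theta_j=0$, and exactly one error in the group is nonzero.

On $[M/4,M/2]$, their contributions to the density of $T_j$ are, respectively,
$$\frac sk\,\frac{(1-s/n)^{N_j}}{2N_j\tau}\qquad\text{and}\qquad\Big(1-\frac sk\Big)\frac{N_js}{n}\,\frac{(1-s/n)^{N_j-1}}{2M}.$$
Both are at least $e^{-2}s/(8kM)$. The law of $(\theta_j,T_j)$ therefore has a mixture component of weight $c_1s/k$, with $c_1=e^{-2}/16$, of the following form: $T_j$ is uniform on $[M/4,M/2]$, and an independent fair coin sets $\theta_j$ equal to $0$ or $T_j/N_j$. These two values differ by at least $\tau/8$.

Call group $j$ ambiguous if it is drawn from this component, and let $Z$ be the number of ambiguous groups. For large $C_0$, $Z\ge c_1s/2$ with probability at least $0.9$.

*The loss.* For a given moment fit, let $\widehat\theta_j$ be the average of $\langle\widehat F_i,\zeta\rangle$ over group $j$. The loss of the fit is at least $(2k)^{-1}\sum_j(\widehat\theta_j-\theta_j)^2$.

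Condition on all the $T_j$ and on the set of ambiguous groups. Each $\widehat\theta_j$ is then fixed, and the coins remain independent and fair. On each ambiguous group, $|\widehat\theta_j-\theta_j|\ge\tau/16$ with probability at least $1/2$. By Hoeffding's inequality, this occurs on at least $Z/4$ groups, except with probability $e^{-Z/8}$. For large $C_0$, $Ge^{-c_1s/16}\le0.1$.

Thus, with probability at least $0.6$, $\theta$ is admissible and all $G$ fits have loss at least $cs\tau^2/k\ge ck/n$. The selected fit then has such a loss as well. Because $k\ge c\ell_n/\sqrt s$, the result follows. ∎

### S1.6. Proof of Theorem 3

By Lemma 1(c), $\ell_n/k_n\le3^{2/3}\ell_n^{1/3}\le3n^{1/6}$. Part (a) follows from Theorems 1(a) and 2.

For $\mathcal P$, Lemma 2 gives $k_n\asymp n^{1/3}$, $\ell_n=\lceil\sqrt n\rceil$, and the doubling condition with $D_0=90\sqrt2$. Part (b) follows from Theorems 1 and 2.

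For (c), put $k=\lfloor n^{2/(q+2)}\rfloor$. If $k<8$, use $R_n\ge c/n$. Otherwise, take peaks $p_1,\dots,p_k$ on disjoint intervals. Let $X$ equal each of $\pm\sqrt k\,p_j$ with probability $1/(2n)$, and zero otherwise. Let $\varepsilon$ equal each of $\pm\sqrt k\,\zeta$ with probability $1/(2k)$, and zero otherwise. Then $\mathrm E\|X\|^q=k^{1+q/2}/n\le1$ and $\mathrm E\|\varepsilon\|^2=1$. Take $\mathfrak U=0$ and $B=\zeta\otimes\varphi$, with $\varphi$ uniform on $\{\pm p_j\}$.

Let $N$ count the nonzero predictors, and let $N'$ count the peaks observed exactly once. We have $\mathrm EN=k$, $\mathrm EN'\ge k/e$, and $N'\le k$. Hence, $P(N'\ge k/4,\ N\le10k)\ge0.05$.

Given such a design, consider the event that the true peak is observed once, that exactly one of the $N$ observations has a nonzero error, and that this observation belongs to another peak observed once. Its probability is
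$$\frac{N'(N'-1)}{k^2}(1-1/k)^{N-1}\ge c.$$
On this event, exactly two of the $N$ responses are nonzero, and both have norm $\sqrt k$. Given the event and the data, each is equally likely to be the signal. The two candidates for $(F_i)$ are at squared distance $2k$, so the conditional expected loss is at least $k/(2n)$. ∎

### S1.7. Proof of Theorem 4

(a) Fix a nonzero $\varphi\in\mathcal C$. Let $X$ equal each of $\pm n^{1/q}\varphi/\|\varphi\|$ with probability $1/(2n)$, and zero otherwise. Take $\mathfrak U=0$, $\varepsilon=0$, and $B=\pm\zeta\otimes\varphi$. With probability $(1-1/n)^n\ge1/4$, all the data vanish. The prediction loss, averaged over the sign of $B$, is then at least $n^{-1+2/q}\|\varphi\|^2$. Finally, $m_1=\sup_{\varphi\in\mathcal C}\|\varphi\|$.

(b) The lower bounds in Sections S1.4 and S1.5 use bounded predictors that are uniform on finitely many points. They bound the error in estimating the regression function at these points, so they apply to the prediction loss as well.

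For the upper bounds, replace a fit $\widehat F$ by a map $\widetilde F$ satisfying Condition 1 that minimizes $\sum_i\|\widetilde F(X_i)-\widehat F_i\|^2$ to within one. A moment fit remains a moment fit, and
$$\sum_i\|\widetilde F(X_i)-F_i\|^2\le4\sum_i\|\widehat F_i-F_i\|^2+2.$$
The error of $\widetilde F$ takes values in a subspace of dimension at most $2K+1$. In an orthonormal basis of this subspace, each coordinate is $2f$, where $f(x)=b+\langle x,\varphi\rangle$, $|b|\le1$, and $\varphi\in\mathcal C$. In particular, $|f(X)|\le2$.

Introduce an independent copy of the predictors, and use the identity $y'-3y=2(y'-y)-(y'+y)$. Symmetrization and (F2) give
$$\begin{aligned}\mathrm E\sup_f\Big\{n\mathrm Ef(X)^2-3\sum_if(X_i)^2\Big\}&\le2\,\mathrm E\sup_f\sum_i\{2\sigma_if(X_i)^2-f(X_i)^2\}\\&\le2\,\mathrm E\sup_f\sum_i\{8\sigma_if(X_i)-f(X_i)^2\}.\end{aligned}$$
Split $(f(X_i))_i$ into its mean and its centered part. The mean contributes at most 16 to the last expectation. The centered part contributes at most $\mathrm E\Phi_{A_0}(4\sigma)$, where $A_0$ has rows $X_i-\overline X$. By (S1) and Lemma 3, this is at most $Ck_n$.

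Hence, the prediction risk of $\widetilde F$ is at most 12 times the in-sample risk of $\widehat F$, plus $CKk_n/n$. Since $k_n\le\ell_n$, the upper bounds of Theorems 1 and 2 carry over. Theorem 3(a) and (b) then follow as before. ∎
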